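# The Sample Complexity of Schatten-$p$ Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schatten-$p$ norm ($0<p<1$) and its multi-factor convex surrogate are used for matrix completion in the belief that they need fewer observed entries than the nuclear norm. However, existing guarantees either 1) rely on isometry properties that entry sampling lacks, or 2) only bound the error from above. In this paper, we determine how many uniformly sampled entries Schatten-$p$ minimization needs, for every $0<p<1$ and every matrix whose singular subspaces contain no nearly sparse vector. No incoherence is assumed. The answer is an explicit function of the leverage scores, and it is sharp up to a constant factor when the rank and the condition number are bounded. The advantage over the nuclear norm can be polynomial, and it persists at every $p$: for any $p<p'\le1$, some $n\times n$ matrix needs $O(n\log n)$ entries with exponent $p$ and $n^{1+\Omega(1)}$ entries with exponent $p'$. For power-law matrices we also find the exact order of the error below the threshold. Finally, $(1+o(1))\log n/\log\log n$ convex factors are necessary and sufficient for the surrogate to complete each matrix in the class from nearly linearly many entries.

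## 1 Introduction

Matrix completion asks for a low rank matrix $M\in\mathbb R^{n\times n}$ given a random subset of its entries. A standard estimator is

$$\min_X\ \|X\|_{S_p}^p\quad\text{s.t.}\quad W\odot X=W\odot M,\tag{1}$$

where $W$ is the 0-1 mask of observed entries, $\odot$ is the entrywise product, and $\|X\|_{S_p}^p=\sum_i\sigma_i^p(X)$.

The nuclear norm case $p=1$ is well understood. A line of work beginning with Candès and Recht (2009) and Candès and Tao (2010) shows that $O(\mu rn\log n)$ entries suffice for a matrix of rank $r$ and coherence $\mu$ (Yan et al. 2026). But $\mu$ can be a power of $n$ when a few rows are much heavier than the others, as in power-law matrices (Chen et al. 2014).

Exponents $p<1$ are the usual way of getting closer to the rank. Xu, Lin, and Zha (2017), and independently Shang, Liu, and Cheng (2016), showed that (1) can be rewritten as

$$\min_{X_1,\dots,X_I}\ \sum_{i=1}^I\frac1{p_i}\|X_i\|_{S_{p_i}}^{p_i}\quad\text{s.t.}\quad W\odot\prod_{i=1}^IX_i=W\odot M\tag{2}$$

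whenever $1/p=\sum_i1/p_i$. With enough factors, all the factor norms can be convex. The choice $p_i=2$ is a linear network of depth $2/p$ with weight decay. Xu, Lin, and Zha motivate (2) by the statement that a small $p$ needs far fewer observed entries than the nuclear norm.

To our knowledge, this statement has not been proved for entry sampling. The guarantees of Zhang, Huang, and Zhang (2013) use a restricted $p$-isometry property, which fails as soon as one entry is unobserved. Fan et al. (2019) and Ledent and Alves (2024) do treat entry sampling, and obtain error bounds that depend on $p$. These are upper bounds that do not vanish on noiseless data, so they give neither exact recovery nor a separation between two exponents. Coherent matrices can be completed by other means, such as leverage-based sampling (Chen et al. 2014) or the multi-stage algorithm of Kelner et al. (2023). Those results do not describe the solutions of (1) or (2).

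We determine when (1) and (2) succeed. Our contributions are the following.

(a) For every $0<p<1$ and every regular matrix (Definition 1), we give matching necessary and sufficient conditions for exact recovery (see Theorem 1). At bounded rank and condition number, the number of entries needed has order

$$n\log n+n\max_{1\le k\le n}\max\Big\{\frac nk\,\theta_k^{2/p-1},\ \Big(\frac nk\,\theta_k^{1/p}\Big)^{2/3}\Big\},$$

where $\theta_k$ is the largest total leverage of $k$ rows or of $k$ columns (see Corollary 1).

(b) Below the threshold, we bound the error of every solution from both sides (see Theorem 2).

(c) For power-law matrices we obtain the exact exponents of the sample complexity and of the error (see Corollary 2). Any two values of $p$ are separated by a power of $n$ on some matrix.

(d) We show that the number of convex factors needed in (2) to remove all dependence on coherence is $(1+o(1))\log n/\log\log n$ (see Corollary 3).

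## 2 Notations and Background

Let $n\ge2$, and let $M=U\Sigma V^T$ be the compact SVD of a matrix of rank $r$. We scale $M$ so that $\sigma_r(M)=1$, and put $\kappa=\sigma_1(M)$. The entries of $W$ are independent Bernoulli variables with mean $q$. We write $d=qn$, so the expected number of observed entries is $nd$. A matrix is *feasible* if it satisfies the constraint in (1). The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean length of a vector is $|\cdot|$, and $P_S$ is the coordinate projection onto $S$.

We regard the $n$ rows and $n$ columns as the vertices of a bipartite graph, with $v\sim w$ if the entry where they meet is observed. That entry of a matrix $X$ is written $X_{vw}$. The *leverage* $\ell_v$ of a vertex is the squared length of the corresponding row of $U$ or $V$, and $\ell(S)=\sum_{v\in S}\ell_v$. Define

$$\theta_k=\max\{\ell(S):\ S\text{ is a set of }k\text{ rows or a set of }k\text{ columns}\}.$$

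Thus $\theta_0=0$, $\theta_1=\mu r/n$ and $\theta_n=r$. Let $\mathcal H_k$ consist of the $k$ rows and the $k$ columns of largest leverage, with ties broken in a fixed order.

**Definition 1 (Regular Matrices).** For $0<\delta\le1$, the matrix $M$ is *$\delta$-regular* if $\|x\|_1\ge\delta\sqrt n\,\|x\|_2$ for every $x$ in its column space or its row space.

Up to a polynomial change of parameters, this is the subspace regularity of Kelner et al. (2023). It excludes matrices such as $e_1e_1^T$, which cannot be identified from few entries. A matrix of coherence $\mu$ is $(\mu r)^{-1/2}$-regular. However, a matrix with constant $\delta$ can have coherence of order $n$.

We use the following known facts.

**Lemma 1.**

(a) (McCarthy 1967) For $0<p\le1$, we have $\|X+Y\|_{S_p}^p\le\|X\|_{S_p}^p+\|Y\|_{S_p}^p$.

(b) (Seginer 2000; Bandeira and van Handel 2016) If $d\ge\log n$, then $\mathbb E\|W-q\mathbf 1\mathbf 1^T\|\le c\sqrt d$ for an absolute constant $c$.

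(c) (Cohen et al. 2015, Lemma 1) Let $\mathcal L\subset\mathbb R^n$ be a subspace of dimension at most $m$, and let $\nu>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $m/\nu$ of them different from $1$, such that every unit vector $x\in D\mathcal L$ has $\|x\|_\infty^2\le\nu$.

(d) (Gittens and Tropp 2009, Corollary 2) If $Y$ has independent centered entries, then

$$\mathbb E\|Y\|_{\infty\to1}\le2\sum_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}.$$

(e) (Grothendieck's inequality; see Pisier 2012) For any real matrix $Y$ and Euclidean vectors $x_i,x_j'$,

$$\Big|\sum_{i,j}Y_{ij}\langle x_i,x_j'\rangle\Big|\le2\|Y\|_{\infty\to1}\max_i|x_i|\max_j|x_j'|.$$

## 3 Unified Threshold for the Schatten-$p$ Norm

We first recall the guarantee for $p=1$ and the identity that links (1) to (2).

**Proposition 1 (Nuclear Norm Recovery; Yan et al. 2026).** For $p=1$, the matrix $M$ is the unique solution of (1) with high probability once $d\ge c\,n\theta_1\log n$, where $c$ is an absolute constant.

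**Proposition 2 (Multi-Factor Surrogate; Xu, Lin, and Zha 2017).** If $1/p=\sum_i1/p_i$ and all inner dimensions are at least $\operatorname{rank}(X)$, then $\frac1p\|X\|_{S_p}^p$ is the minimum of $\sum_i\frac1{p_i}\|X_i\|_{S_{p_i}}^{p_i}$ over the factorizations $X=\prod_iX_i$.

Proposition 1 involves only the heaviest row or column. For $p<1$, the whole sequence $(\theta_k)$ matters. It enters through

$$\tau_k=\sqrt{kq\cdot\min\{\theta_k,\ kqd\}},\qquad k=1,\dots,n.\tag{3}$$

**Theorem 1 (Recovery Threshold).** Let $0<\varepsilon\le1/2$ and $\Gamma=2r\kappa/\varepsilon$.

(a) Let $0<p\le1$ and $d\ge1$. Suppose that $\tau_k^p\le p\theta_k/(8\Gamma^3)$ for some $k$. Then, with probability at least $1-\varepsilon$, some feasible $X$ of rank at most $2r$ satisfies

$$\|X\|_{S_p}^p\le\|M\|_{S_p}^p-p\theta_k/16.$$

In particular, $M$ does not solve (1).

(b) There is an absolute constant $c_0$ with the following property. Let $0<p<1$, let $M$ be $\delta$-regular, and put $A=(\Gamma/\delta)^{c_0/(1-p)}$. Suppose that $d\ge A\log n$ and that $\tau_k^p\ge Ap\theta_k$ for all $k$. Then, with probability at least $1-\varepsilon$, the matrix $M$ is the unique solution of (1).

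All proofs are given in the Supplementary Material. By Proposition 2, part (b) applies to (2) when the inner dimensions are at least $r$. Part (a) applies when they are at least $2r$.

The quantity $\tau_k$ has a simple meaning. Shrinking the $k$ heaviest rows lowers the objective by about $p\theta_k$, but it violates the constraints in those rows. There are two ways to repair this with a correction of rank at most $r$.

1. Restore the rows on the columns where they are observed. These columns have leverage about $kq$, so the correction has norm about $\sqrt{kq\,\theta_k}$.
2. Enlarge those columns to compensate, and correct the other rows observed in them. These rows have leverage about $kqd$, so the correction has norm about $\sqrt{kq\cdot kqd}$.

The cheaper repair adds about $\tau_k^p$ to the objective, which gives part (a). Part (b) says that, up to constants, no other competitor of any rank does better.

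Solving the conditions for $d$ leads to

$$D_p(M)=\max_{1\le k\le n}\max\Big\{\frac nk\,\theta_k^{2/p-1},\ \Big(\frac nk\,\theta_k^{1/p}\Big)^{2/3}\Big\}.$$

**Corollary 1 (Sample Complexity).** Fix $0<p<1$ and $r,\kappa,\delta,\varepsilon$. There is a constant $K$ such that the following holds for all large $n$ and every $\delta$-regular $M$ with these parameters.

- If $d\ge K(\log n+D_p(M))$, then $M$ is the unique solution of (1) with probability at least $1-\varepsilon$.
- If $d\le(\log n+D_p(M))/K$, then $M$ is a solution of (1) with probability at most $\varepsilon$.

In particular, $O(n\log n)$ entries suffice whenever $\theta_k=O((k/n)^p)$. This allows coherence of order $n^{1-p}$. For fixed $p$, the constants in Theorem 1 are polynomial in $r$, $\kappa$ and $1/\delta$. So the theorem still determines the exponent of $n$ when these parameters are $n^{o(1)}$.

When recovery fails, the error is governed by the leverage of the rows or columns that are worth shrinking. For $a>0$, put

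$$\Theta(a)=\max\big(\{0\}\cup\{\theta_k:\ \tau_k^p<ap\theta_k\}\big).$$

**Theorem 2 (Error Below the Threshold).** Let $p$, $M$ and $A$ be as in Theorem 1(b). Suppose that $d\ge A\log n$ and $0<\Theta(A)\le1/A$. Then, with probability at least $1-\varepsilon$, every solution $X$ of (1) satisfies

$$\frac{\Theta(1/A)^2}{A\,\Theta(A)}\le\|X-M\|_F^2\le A\,\Theta(A).$$

The main difficulty is that $M$ must be compared with every feasible matrix, without convexity and without incoherence. Our main tool is a nonlinear stability estimate for the factors of a low rank matrix that nearly fits the data. Let $F=U\Sigma^{1/2}$ and $G=V\Sigma^{1/2}$. Let $a_v\in\mathbb R^r$ be the row of $F$ or $G$ at the vertex $v$, so that $M_{vw}=\langle a_v,a_w\rangle$.

**Lemma 2 (Factor Stability).** There is $C\le(\Gamma/\delta)^{O(1)}$ with the following property. If $M$ is $\delta$-regular and $d\ge C\log n$, then with probability at least $1-\varepsilon/4$ the following holds for all $L$ and $E$ simultaneously.

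Suppose that $L+E$ is feasible, $\operatorname{rank}(L)\le r$, and $s=\|E\|_*\le1/C$. Then $L=F'G'^T$, where $F',G'\in\mathbb R^{n\times r}$ have rows $a_v+b_v$ and satisfy

$$\sigma_r(F'),\ \sigma_r(G')\ge\frac\delta4,\qquad\sum_v|b_v|^2\le C\|L-M\|_F^2,\tag{4}$$

and, for every $k=1,\dots,n$,

$$\sum_{v\notin\mathcal H_{k-1}}|a_v|\min\{|a_v|,|b_v|\}\le Cs\Big(1+\frac{\theta_k}{\tau_k}\Big).\tag{5}$$

We apply the lemma with $L$ the best rank-$r$ approximation of a competitor, and choose $k$ so that $\tau_k$ matches the size $s$ of the remainder. The first $r$ singular values then save less than the amount $s^p$ that the remaining ones cost.

## 4 Choice of $p$ and of the Number of Factors

### Power-Law Matrices

Suppose that $\theta_k\asymp(k/n)^\alpha$ for some $0<\alpha\le1$, where $\asymp$ means equality up to constant factors. An example is the rank-one matrix

$$M_{ij}\propto(ij)^{-(1-\alpha)/2},\tag{6}$$

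which is $\sqrt\alpha$-regular. Define

$$\chi=\begin{cases}0,&0<p\le\alpha,\\[2pt] \frac23\big(1-\frac\alpha p\big),&\alpha\le p\le\frac{4\alpha}{1+3\alpha},\\[2pt] 1+\alpha-\frac{2\alpha}p,&\frac{4\alpha}{1+3\alpha}\le p\le1.\end{cases}$$

**Corollary 2 (Three Phases).** Fix $0<p<1$ and $\alpha,r,\kappa,\delta,\varepsilon$. Let $M$ be $\delta$-regular with $\theta_k\asymp(k/n)^\alpha$.

(a) In the sense of Corollary 1, the number of entries needed for exact recovery has order $n\log n+n^{1+\chi}$. The lower bound also holds for $p=1$.

(b) If $\chi>0$ and $K\log n\le d\le n^\chi/K$ for a large enough constant $K$, then with probability at least $1-\varepsilon$ every solution of (1) has $\|X-M\|_F^2\asymp d^{-\alpha/\chi}$.

For $p<p'\le1$, take $\alpha=p$ in (6). Exponent $p$ then needs $O(n\log n)$ entries, while exponent $p'$ needs at least order $n^{1+\frac23(1-p/p')}$. Thus each additional layer of a linear network with weight decay saves a power of $n$ on some matrix. Table 1 shows the case $\alpha=1/4$.

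| $p$ | Frobenius factors | Entries for exact recovery | Squared error below the threshold |
|---|---|---|---|
| $1$ | 2 | $n^{7/4}$, up to a factor $\log n$ | not treated here |
| $2/3$ | 3 | $n^{3/2}$ | $d^{-1/2}$ |
| $1/2$ | 4 | $n^{4/3}$ | $d^{-3/4}$ |
| $1/3$ | 6 | $n^{7/6}$ | $d^{-3/2}$ |
| $1/4$ | 8 | $n\log n$ | $0$ once $d\ge K\log n$ |

*Table 1: Completion of $M_{ij}\propto(ij)^{-3/8}$. The upper bound in the first row is Proposition 1.*

### Arbitrary Regular Matrices

No fixed $p$ handles all regular matrices with $O(n\log n)$ entries. The constants in Theorem 1 stay bounded as $p\to0$, so we can find how small $p$ must be.

**Corollary 3 (Critical Exponent).** Fix $r,\kappa,\delta,\varepsilon$ and $0<\xi<1$. Put $p_n=\log\log n/\log n$, and let $n$ be large.

(a) If $p\le(1-\xi)p_n$, then $O(n\log n)$ entries suffice to recover any given $\delta$-regular matrix with these parameters, with probability at least $1-\varepsilon$.

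(b) There is a $2^{-1/2}$-regular matrix of rank one with the following property. If $(1+\xi)p_n\le p\le1$ and $1\le d\le n^{o(1)}$, then it solves (1) with probability at most $\varepsilon$.

The factor norms in (2) are convex when all $p_i\ge1$, which is possible exactly when $I\ge1/p$. Hence the critical number of convex factors is $(1+o(1))\log n/\log\log n$. With Frobenius factors it is twice as large.

## 5 Conclusions

We have determined the number of random entries from which the Schatten-$p$ norm and its multi-factor surrogate recover a regular matrix. Two explicit competitors account for the threshold, and for the error below it on power-law matrices. The benefit of a small $p$ comes from uneven leverage. When $\theta_k=O(k/n)$, all exponents need the same order of entries, whereas on power-law matrices they can differ by powers of $n$.

Our results concern global minimizers with noiseless data. We do not show that a local method applied to (2) attains these thresholds, and we have not optimized the dependence on $r$ and $\kappa$.

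---

# Supplementary Material

## Proofs

Throughout, $C$ denotes a quantity between $1$ and $(\Gamma/\delta)^{c}$ for an absolute constant $c$. It may change from line to line, but it never depends on $n$, $d$, $p$ or $A$. Numbered constants obey the same bound and keep their values. The constant $c_0$ in the definition of $A$ is chosen last.

### Proof of Theorem 1(a)

Let $S$ be a set of rows, and let $D_\omega$ multiply these rows by $\omega\in[0,1]$. The function $Y\mapsto\operatorname{tr}Y^{p/2}$ is concave on positive semidefinite matrices, and its gradient at $\Sigma^2$ is $\frac p2\Sigma^{p-2}$. Since $\Sigma\succeq\mathrm{Id}$,

$$\|D_\omega M\|_{S_p}^p=\operatorname{tr}\big(\Sigma^2-(1-\omega^2)\Sigma U^TP_SU\Sigma\big)^{p/2}\le\|M\|_{S_p}^p-\frac p2(1-\omega^2)\,\ell(S).\tag{7}$$

After transposing if necessary, take a set $S$ of $k$ rows with $\ell(S)=\theta_k$. Write $\theta=\theta_k$, $\tau=\tau_k$ and $\eta=kq$. Let $J$ be the set of columns adjacent to $S$, and let $T$ be the set of rows outside $S$ adjacent to $J$.

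A column lies in $J$ with probability at most $\eta$. A row lies in $T$ with probability at most $nq\eta=d\eta$. By Markov's inequality, with probability at least $1-\varepsilon$,

$$\ell(J)\le\Gamma\eta/\kappa\qquad\text{and}\qquad\ell(T)\le\Gamma d\eta/\kappa.$$

We work on this event.

*Case 1: $\theta\le\max\{d\eta,8r\Gamma\eta\}$.* Put $X=D_0M+P_SMP_J$. It differs from $M$ only on $S\times J^c$, where nothing is observed, so it is feasible.

Since $d\ge1$, we have $\theta\le8r\Gamma\min\{\theta,d\eta\}$, and hence $\theta\eta\le8r\Gamma\tau^2$. Therefore

$$\|P_SMP_J\|^2\le\kappa^2\theta\,\ell(J)\le8\Gamma^3\tau^2.$$

This block has rank at most $r\le\Gamma$, so $\|P_SMP_J\|_{S_p}^p\le3\Gamma^3\tau^p\le3p\theta/8$. By (7) and Lemma 1(a), $\|X\|_{S_p}^p\le\|M\|_{S_p}^p-p\theta/8$.

*Case 2: $\theta>\max\{d\eta,8r\Gamma\eta\}$.* Now $\tau=\eta\sqrt d$. Put

$$X=D_{1/2}M(\mathrm{Id}+P_J)-P_TMP_J.$$

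An observed position lies in $S\times J$, in $T\times J$, or in $S^c\times J^c$. There the entry of $M$ is multiplied by $\frac12\cdot2$, by $2-1$, or by $1$, respectively. So $X$ is feasible.

We have $\|(\mathrm{Id}+P_J)V\|^p\le(1+3\ell(J))^{p/2}\le1+\frac{3p}2\ell(J)$, and $\|M\|_{S_p}^p\le r\kappa$. Hence (7) gives

$$\|D_{1/2}M(\mathrm{Id}+P_J)\|_{S_p}^p\le\|M\|_{S_p}^p-\frac{3p\theta}8+\frac{3p}2r\Gamma\eta\le\|M\|_{S_p}^p-\frac{3p\theta}{16}.$$

Also $\|P_TMP_J\|\le\kappa\sqrt{\ell(T)\ell(J)}\le\Gamma\tau$, so $\|P_TMP_J\|_{S_p}^p\le\Gamma^2\tau^p\le p\theta/8$. Lemma 1(a) gives the claim.

In both cases $\operatorname{rank}(X)\le2r$. ∎

### Proof of Lemma 2

We first isolate the properties of the mask that we need. Put

$$h_v=\sqrt n\,|a_v|,\qquad h_0=4\sqrt{r\kappa}/\delta,\qquad\gamma=\delta^2/16.$$

Then $h_v^2\le\kappa n\ell_v$, and the sum of $h_v^2$ over either side of the graph is at most $r\kappa n$. Call $v$ *light* if $h_v\le h_0$.

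**Lemma 3.** If $d\ge C\log n$, then the following hold with probability at least $1-\varepsilon/4$.

(i) $\|W-q\mathbf 1\mathbf 1^T\|\le C\sqrt d$.

(ii) Every vertex $v$ has a set $N(v)$ of light neighbors such that, for every $x\in\mathbb R^r$, at least $\gamma d$ vertices $w\in N(v)$ satisfy $\sqrt n\,|\langle x,a_w\rangle|\ge\delta|x|/4$.

(iii) Every $w\in N(v)$ satisfies $\sum_{v'\sim w,\ v'\ne v}h_{v'}^2\le2h_0^2d$.

*Proof.* By Lemma 1(b) and Markov's inequality, (i) fails with probability at most $\varepsilon/8$. By the Chernoff bound, all degrees are at most $2d$ except with probability $2ne^{-d/3}$.

Fix $v$ and reveal all edges not incident to it. Let $T_v$ be the set of light vertices $w$ on the opposite side that satisfy the inequality in (iii). Define $N(v)$ as the set of neighbors of $v$ in $T_v$, so that (iii) holds by construction.

Suppose that the other vertices on the side of $v$ have degree at most $2d$. The sums in (iii), taken over all $w$, then total at most $2dr\kappa n$. So at most $\delta^2n/16$ vertices $w$ violate the inequality. At most $\delta^2n/16$ vertices on that side are not light. Thus $T_v$ misses at most $\delta^2n/8$ vertices.

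A unit vector $u$ with $\|u\|_1\ge\delta\sqrt n$ has at least $\delta^2n/4$ entries of modulus at least $\delta/(2\sqrt n)$. Indeed, those entries carry $\ell_1$ mass at least $\delta\sqrt n/2$, and Cauchy–Schwarz applies. Since $M$ is regular and $\Sigma\succeq\mathrm{Id}$, it follows that for each unit $x$, at least $\delta^2n/8$ vertices $w\in T_v$ have $\sqrt n\,|\langle x,a_w\rangle|\ge\delta/2$.

The edges at $v$ are independent of $T_v$. So at least $\gamma d$ of these vertices are adjacent to $v$, except with probability $e^{-\delta^2d/64}$. Take a union bound over a $\delta/(4h_0)$-net of the unit sphere, of size at most $(12h_0/\delta)^r$. As the vertices $w$ are light, this gives (ii) for all $x$.

The total failure probability of this part is at most $2n\big(e^{-d/3}+(12h_0/\delta)^re^{-\delta^2d/64}\big)\le\varepsilon/8$. ∎

The rest of the proof is deterministic. We record three consequences of (i). The first two are the usual spectral gap estimates, as used for matrix completion by Heiman, Schechtman, and Shraibman (2014) and Bhojanapalli and Jain (2014).

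For nonnegative functions $f,g$ on the vertices,

$$\sum_v\sum_{w\sim v}f_vg_w\le q\|f\|_1\|g\|_1+C\sqrt d\,\|f\|_2\|g\|_2.\tag{8}$$

If $W\odot H=0$, then $x^THx'=-q^{-1}\langle\operatorname{diag}(x)(W-q\mathbf 1\mathbf 1^T)\operatorname{diag}(x'),H\rangle$. Hence

$$|x^THx'|\le\frac{Cn}{\sqrt d}\|x\|_\infty\|x'\|_\infty\|H\|_*.\tag{9}$$

Finally, put $e_v=\frac nd\sum_{w\sim v}|E_{vw}|$. For $f\ge0$,

$$\sum_vf_ve_v\le Cs\Big(\sqrt n\,\|f\|_2+\frac n{\sqrt d}\|f\|_\infty\Big).\tag{10}$$

To see (10), suppose that $f$ is supported on the rows. The sum equals $\frac nd\langle\operatorname{diag}(f)(W\odot\operatorname{sgn}E),E\rangle$. The first matrix in this inner product is dominated entrywise in modulus by $\operatorname{diag}(f)W$. So its operator norm is at most $q\sqrt n\|f\|_2+C\sqrt d\|f\|_\infty$. Columns are treated in the same way.

*Step 1: $L$ is close to $M$ on a large submatrix.* Let $\Delta=L-M$, which has rank at most $2r$. Apply Lemma 1(c) to its column space and its row space, with $\nu=32r/(\gamma n)$. We obtain diagonal matrices $D^{(1)},D^{(2)}$ that equal $1$ on a set $J_1$ of rows and a set $J_2$ of columns, respectively. Each set misses at most $\gamma n/16$ indices.

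Put $\Delta'=D^{(1)}\Delta D^{(2)}$ and $H=D^{(1)}(\Delta+E)D^{(2)}$, so that $W\odot H=0$. If $\Delta'\ne0$, apply (9) to the top singular vectors of $\Delta'$. For $d\ge C$, this gives

$$\|\Delta'\|-s\le\frac{Cn\nu}{\sqrt d}\big(2r\|\Delta'\|+s\big)\le\frac12\big(\|\Delta'\|+s\big).$$

Hence $\|P_{J_1}\Delta P_{J_2}\|\le\|\Delta'\|\le3s$.

*Step 2: the factorization.* For unit $x$, regularity gives

$$\|P_{J_1}Ux\|_2\ge\|P_{J_1}Ux\|_1/\sqrt n\ge\delta-\sqrt{\gamma/16}\ge\delta/2,$$

and likewise for $V$. So the pseudoinverses $R=(P_{J_1}F)^+$ and $Q=(P_{J_2}G)^+$ have norm at most $2/\delta$. They satisfy $R=RP_{J_1}$, $Q=QP_{J_2}$ and $RF=QG=\mathrm{Id}$.

Put $Z=RLQ^T=\mathrm{Id}+R\Delta Q^T$. Then $\|Z-\mathrm{Id}\|\le4\delta^{-2}\|P_{J_1}\Delta P_{J_2}\|\le1/2$, because $s\le1/C$. Write $L=L_1L_2^T$ with $L_1,L_2\in\mathbb R^{n\times r}$. Both factors of $Z=(RL_1)(L_2^TQ^T)$ are invertible, so $L=LQ^TZ^{-1}RL$. Thus $L=F'G'^T$ with

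$$F'=LQ^TZ^{-1}=(F+\Delta Q^T)Z^{-1},\qquad G'=L^TR^T=G+\Delta^TR^T.$$

Since $\|Z^{-1}-\mathrm{Id}\|\le2\|Z-\mathrm{Id}\|$, these formulas give

$$\sum_v|b_v|^2\le C\|\Delta\|_F^2,\qquad\sum_{v\in J_1\cup J_2}|b_v|^2\le Cs^2.\tag{11}$$

Also $\sigma_r(F')\ge\sigma_r(P_{J_1}F')\ge\delta/2-Cs\ge\delta/4$, and similarly for $G'$. This proves (4).

The remaining steps use $s$ only through (10) and (11), which persist if $s$ is increased. We may therefore assume $s>0$, and treat $E=0$ by letting $s\downarrow0$.

*Step 3: a local inequality.* Put $z_v=\sqrt n\,|b_v|$. Put $y_v=\min\{z_v,1\}$ for light $v$, and $y_v=0$ otherwise. On every edge, feasibility gives

$$-E_{vw}=\langle b_v,a_w\rangle+\langle a_v+b_v,b_w\rangle.$$

By (ii) with $x=b_v$, there is a set $N^*(v)\subset N(v)$ of at least $\gamma d$ vertices $w$ for which

$$\delta z_v/4\le n|E_{vw}|+(h_v+z_v)z_w.$$

It follows that, for every $h\ge h_v$ and every $w\in N^*(v)$,

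$$\min\{z_v,h\}\le\frac8\delta\big(n|E_{vw}|+hy_w\big).\tag{12}$$

Indeed, if $z_w\le\delta/8$, we absorb $z_vz_w$ into the left side. Otherwise $y_w\ge\delta/8$, and the right side of (12) is at least $h$.

*Step 4: the errors at light vertices.* We show that $y=y'+y''$ with $y',y''\ge0$ and

$$\|y'\|_2\le Cs\sqrt n,\qquad\|y''\|_1\le Csn/\sqrt d.\tag{13}$$

The argument combines an expansion step, in the spirit of Sipser and Spielman (1996), with the integration over level sets of Burkholder and Gundy (1970).

Put $C_1=8h_0/\delta$ and $C_2=4C_1/\gamma$. Taking $h=h_0\ge1$ in (12) gives

$$y_v\le C_1\big(n|E_{vw}|+y_w\big)\qquad\text{for light }v\text{ and }w\in N^*(v).$$

Let $\mathcal S(t)=\{v:y_v>t\}$. By (11), $|\mathcal S(t)|\le\gamma n/8+Cns^2/t^2$. So $|\mathcal S(t)|\le\gamma n/4$ for all $t\ge t_0$, where $t_0=Cs$.

Let $t\ge C_2t_0$, and let $\mathcal S'$ be the set of $v\in\mathcal S(t)$ with $e_v\le t/C_2$. Each such $v$ has at most $\gamma d/2$ neighbors with $n|E_{vw}|>t/(2C_1)$. Hence it has at least $\gamma d/2$ neighbors with $y_w>t/(2C_1)$, and these lie in $\mathcal S''=\mathcal S(t/C_2)$. By (8),

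$$\frac{\gamma d}2|\mathcal S'|\le\frac{\gamma d}4|\mathcal S'|+C\sqrt{d\,|\mathcal S'||\mathcal S''|}.$$

So $|\mathcal S'|\le C|\mathcal S''|/d$. We conclude that, for $t\ge C_2t_0$,

$$|\mathcal S(t)|\le\#\{v:C_2e_v>t\}+\frac Cd\,\#\{v:C_2y_v>t\}.\tag{14}$$

Let $\Phi(t)=t\min\{t,s\sqrt d\}$, so that $\Phi(C_2t)\le C_2^2\Phi(t)$. Integrate (14) against $d\Phi(t)$, using $|\mathcal S(t)|\le2n$ for $t<C_2t_0$. This gives

$$\sum_v\Phi(y_v)\le Cns^2+C\sum_v\Phi(e_v)+\frac Cd\sum_v\Phi(y_v).$$

To bound $m=\sum_v\Phi(e_v)$, apply (10) with $f_v=\min\{e_v,s\sqrt d\}$. Since $\|f\|_2^2\le m$, we get $m\le Cs(\sqrt{nm}+ns)$, and so $m\le Cns^2$.

For $d\ge C$, it follows that $\sum_v\Phi(y_v)\le Cns^2$. Let $y'$ keep the entries of $y$ that are at most $s\sqrt d$, and let $y''$ keep the others. This proves (13).

*Step 5: the errors at all vertices.* Fix $k$ and put $\mu_k=n\theta_k/k$. Let $f_v=h_v$ for $v\notin\mathcal H_{k-1}$, and $f_v=0$ otherwise. Vertices outside $\mathcal H_{k-1}$ have leverage at most $\theta_k/k$. So $\|f\|_\infty^2\le\kappa\mu_k$, while $\|f\|_2^2\le2r\kappa n$.

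Average (12), with $h=h_v$, over $w\in N^*(v)$. This bounds the left side of (5) as follows:

$$\frac1n\sum_vf_v\min\{z_v,h_v\}\le\frac Cn\sum_vf_ve_v+\frac C{nd}\sum_vf_v^2\sum_{w\in N(v)}(y_w'+y_w'').$$

By (10), the first term is at most $Cs(1+\sqrt{\mu_k/d})$. By (8) and (13), the contribution of $y'$ is at most

$$\frac C{nd}\Big(q\cdot n\cdot sn+\sqrt d\cdot\sqrt{\mu_kn}\cdot s\sqrt n\Big)=Cs\big(1+\sqrt{\mu_k/d}\big).$$

By (iii), every $w$ satisfies $\sum_{v:\,w\in N(v)}f_v^2\le2h_0^2d+\kappa\mu_k$. So the contribution of $y''$ is at most

$$\frac C{nd}(d+\mu_k)\frac{sn}{\sqrt d}\le Cs\big(1+\mu_k/d^{3/2}\big).$$

By (3), $\theta_k/\tau_k=\max\{\sqrt{\mu_k/d},\ \mu_k/d^{3/2}\}$. This proves (5). ∎

### Proof of Theorem 1(b) and Theorem 2

Write $\Theta=\Theta(A)$ and assume $0\le\Theta\le1/A$. Theorem 1(b) is the case $\Theta=0$. We work on the event of Lemma 2.

For a feasible $X$, let $L$ be its rank-$r$ truncated SVD, and put $E=X-L$ and $s=\|E\|_*$. Then

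$$\|X\|_{S_p}^p=\|L\|_{S_p}^p+\|E\|_{S_p}^p\ge\|L\|_{S_p}^p+s^p.\tag{15}$$

Let $k_+$ be the largest $k$ with $\tau_k^p<Ap\theta_k$, or $0$ if there is none. Then $\Theta=\theta_{k_+}$. Since $\theta_n=r>1/A$, we have $k_+<n$, and hence $\tau_n^p\ge Apr$. Also $\tau_n\ge1$.

For $0\le t\le\tau_n$, let $k(t)$ be the least $k>k_+$ with $\tau_k\ge t$. Every $j>k_+$ satisfies $\theta_j\le\tau_j^p/(Ap)$. So for $k=k(t)$,

$$\frac{t\,\theta_k}{\tau_k}\le\frac{t^p}{Ap},\qquad\text{and either}\quad k-1=k_+\quad\text{or}\quad\theta_{k-1}\le\frac{t^p}{Ap}.\tag{16}$$

*Step 1: growth of the objective when $s$ is small.* Suppose that $s\le1/C$, so that Lemma 2 applies. Put

$$\beta^2=\sum_v|b_v|^2,\qquad\Lambda=\sum_v|a_v|\min\{|a_v|,|b_v|\}.$$

Take $k=k(s)$ and split the sum $\Lambda$ into three parts.

- The vertices in $\mathcal H_{k_+}$ contribute at most $\min\{2\kappa\Theta,\ \beta\sqrt{2\kappa\Theta}\}$.
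- By (16), the vertices in $\mathcal H_{k-1}\setminus\mathcal H_{k_+}$ contribute at most $2\kappa s^p/(Ap)$.
- By (5) and (16), the other vertices contribute at most $Cs+Cs^p/(Ap)$.

Therefore

$$\Lambda\le C\Big(\min\{\Theta,\beta\sqrt\Theta\}+s+\frac{s^p}{Ap}\Big).\tag{17}$$

For real $u,u'$, we have $2uu'+u'^2/2\ge-2\min\{u^2,|uu'|\}$. Hence, for unit $x$,

$$\langle x,a_v+b_v\rangle^2\ge\langle x,a_v\rangle^2+\tfrac12\langle x,b_v\rangle^2-2|a_v|\min\{|a_v|,|b_v|\}.$$

Put $\Sigma_1=\Sigma+\frac12(F'-F)^T(F'-F)$, and define $\Sigma_2$ in the same way from $G'-G$. Summing over the rows gives

$$F'^TF'\succeq\Sigma_1-2\Lambda\,\mathrm{Id}\succeq(1-2\Lambda)\Sigma_1.$$

By (4), we also have $\Sigma_1\preceq2\Sigma+F'^TF'\preceq C\,F'^TF'$. Use the first bound when $\Lambda\le1/4$ and the second otherwise. The same reasoning applies to the columns, so

$$F'^TF'\succeq e^{-C\Lambda}\Sigma_1,\qquad G'^TG'\succeq e^{-C\Lambda}\Sigma_2.$$

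The singular values of $F'G'^T$ depend only on the two Gram matrices, and are nondecreasing in each of them. Put $\rho_i=\sigma_i(\Sigma_1^{1/2}\Sigma_2^{1/2})$. Then $\sigma_i(L)\ge e^{-C\Lambda}\rho_i$ and $\rho_i\ge\sigma_i(M)$. Moreover,

$$\prod_{i=1}^r\frac{\rho_i^2}{\sigma_i^2(M)}=\det(\Sigma^{-1}\Sigma_1)\det(\Sigma^{-1}\Sigma_2)\ge1+\frac{\beta^2}{2\kappa}.$$

Using $e^u\ge1+u$ and $1\le\sigma_i^p(M)\le\kappa$, we get

$$\sigma_i^p(L)\ge\sigma_i^p(M)+p\log\frac{\rho_i}{\sigma_i(M)}-Cp\Lambda.$$

Sum over $i$, and use (15) and (17). For a constant $C_3$, which we take to be at least the constant of Lemma 2,

$$\|X\|_{S_p}^p-\|M\|_{S_p}^p\ge s^p+\frac p2\log\Big(1+\frac{\beta^2}{2\kappa}\Big)-C_3\Big(p\min\{\Theta,\beta\sqrt\Theta\}+s+\frac{s^p}A\Big).$$

Put $s_0=(4C_3)^{-1/(1-p)}$, and choose $c_0$ so that $A\ge4C_3$. Then every feasible $X$ with $s\le s_0$ satisfies

$$\|X\|_{S_p}^p-\|M\|_{S_p}^p\ge\frac{s^p}2+\frac p2\log\Big(1+\frac{\beta^2}{2\kappa}\Big)-C_3\,p\min\{\Theta,\beta\sqrt\Theta\}.\tag{18}$$

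*Step 2: every feasible $X$ with $\|X\|_{S_p}\le\|M\|_{S_p}$ has $s\le s_0$.* Put

$$s_1=(4C_3)^{-2},\qquad x_0=\Big(\frac{s_1}{2r\kappa}\Big)^2,\qquad p_0=\min\Big\{\frac12,\ \frac{\log(1+1/r)}{\log(\kappa/x_0)}\Big\}.$$

Note that $p_0\ge1/C$ and $\|M\|_{S_p}^p\le r\kappa^p$.

First let $p\le p_0$, so that $s_1\le s_0$. Suppose that $s>s_1$. If $\|E\|\le x_0$, then

$$\|X\|_{S_p}^p\ge s\|E\|^{p-1}\ge s_1x_0^{-1/2}=2r\kappa.$$

If $\|E\|>x_0$, then $\|X\|_{S_p}^p>(r+1)x_0^p\ge r\kappa^p$. Both cases contradict $\|X\|_{S_p}\le\|M\|_{S_p}$.

Now let $p>p_0$. Here we use Grothendieck's inequality to compare sampled and full sums, as in Srebro and Shraibman (2005). Put $t=r^{1/p}$. Since $Ap\ge1$, we have $t\le\tau_n$. Take $k=k(t)$. By (3), (16) and $\Theta\le1/A$,

$$\theta_{k-1}\le\frac CA,\qquad t\sqrt{\frac{\theta_k}{kq}}\le\frac CA.$$

Define $Y_{ij}=\ell_i\ell_j(1-W_{ij}/q)$ when row $i$ and column $j$ both lie outside $\mathcal H_{k-1}$, and $Y_{ij}=0$ otherwise. On either side, the squared leverages outside $\mathcal H_{k-1}$ sum to at most $r\theta_k/k$. So Lemma 1(d) gives

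$$\mathbb E\|Y\|_{\infty\to1}\le4r\sqrt{r\theta_k/(kq)}.$$

With probability at least $1-\varepsilon/4$, we therefore have $\|Y\|_{\infty\to1}\le C/(At)$. This event does not depend on $X$, and we assume that it holds.

Let $H=X-M$, which we may take to be nonzero. Then $\|H\|_*\le\|X\|_{S_p}+\|M\|_{S_p}\le2\kappa t$. By the SVD, we can write $H_{ij}=\langle x_i,x_j'\rangle$ with $\sum_i|x_i|^2=\sum_j|x_j'|^2=\|H\|_*$.

Let $T_1$ be the set of rows $i\notin\mathcal H_{k-1}$ with $\ell_i>0$ and $|x_i|^2\le\sqrt A\,\|H\|_*\ell_i$. Define a set $T_2$ of columns in the same way. The complement of each set has leverage at most $\theta_{k-1}+A^{-1/2}\le C/\sqrt A$. Hence

$$\|U^TP_{T_1}MP_{T_2}V-\Sigma\|\le C/\sqrt A.$$

For unit $f,g\in\mathbb R^r$, the identity $W\odot H=0$ gives

$$f^TU^TP_{T_1}HP_{T_2}Vg=\sum_{i\in T_1,\,j\in T_2}Y_{ij}\Big\langle\frac{(Uf)_i\,x_i}{\ell_i},\ \frac{(Vg)_j\,x_j'}{\ell_j}\Big\rangle.$$

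Each vector in these inner products has squared length at most $\sqrt A\,\|H\|_*$. By Lemma 1(e), the sum has modulus at most $C/\sqrt A$.

Thus $U^TP_{T_1}XP_{T_2}V$ is within $C/\sqrt A$ of $\Sigma$ in operator norm. It follows that $\sigma_i(X)\ge\sigma_i(M)-C/\sqrt A$ for $i\le r$. Since $\sigma_i(M)\ge1$, this gives $\|L\|_{S_p}^p\ge\|M\|_{S_p}^p-C/\sqrt A$. By (15), $s^p\le C/\sqrt A$. This is at most $s_0<1$ when $c_0$ is large enough, so $s\le s_0$.

*Step 3: conclusion.* Let $X$ be a solution of (1). One exists because the objective is continuous and coercive. By Step 2, inequality (18) applies, and its left side is at most $0$. Hence

$$s\le s^p\le2C_3\Theta,\qquad\log\Big(1+\frac{\beta^2}{2\kappa}\Big)\le2C_3\Theta\le\frac12.$$

So $\beta^2\le C\Theta$, and

$$\|X-M\|_F\le s+2\sqrt\kappa\,\beta+\beta^2\le C\sqrt\Theta.$$

This proves Theorem 1(b) and the upper bound in Theorem 2.

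For the lower bound, we may assume $\Theta(1/A)>0$. For large $c_0$, we have $A\ge8(4\Gamma)^3$. Apply Theorem 1(a) with $\varepsilon/4$ in place of $\varepsilon$. With probability at least $1-\varepsilon/4$, the left side of (18) is at most $-p\,\Theta(1/A)/16$. Then

$$\beta\sqrt\Theta\ge\frac{\Theta(1/A)}{16C_3}.$$

Since $L$ is a best rank-$r$ approximation of $X$, we have $\|L-M\|_F\le2\|X-M\|_F$. So (4) gives $\beta\le C\|X-M\|_F$, and the lower bound follows. The three events used have total failure probability less than $\varepsilon$. ∎

### Proof of Corollary 1

By (3), the inequality $\tau_k^p\ge ap\theta_k$ is equivalent to

$$d\ge\max\Big\{(ap)^{2/p}\,\frac nk\,\theta_k^{2/p-1},\ \ (ap)^{2/(3p)}\Big(\frac nk\,\theta_k^{1/p}\Big)^{2/3}\Big\}.\tag{19}$$

The first claim now follows from Theorem 1(b).

For the second claim, suppose first that $d\le\frac12\log n$. By regularity, at least $\delta^2n$ rows have positive leverage. For large $n$, each of them is entirely unobserved with probability $(1-q)^n\ge n^{-2/3}$, independently of the others. So one of them is unobserved with probability tending to $1$. By (7), setting that row to zero strictly lowers the objective.

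If $d>\frac12\log n$ and $K\ge4$, the hypothesis gives $d\le2D_p(M)/K$. For large $K$, inequality (19) then fails for some $k$ with $a=1/(8\Gamma^3)$, and Theorem 1(a) applies. This argument for the second claim is also valid for $p=1$. ∎

### Proof of Corollary 2

Comparing the three expressions shows that

$$\chi=\max\Big\{0,\ \frac23\Big(1-\frac\alpha p\Big),\ 1+\alpha-\frac{2\alpha}p\Big\}.$$

Substituting $\theta_k\asymp(k/n)^\alpha$ gives $D_p(M)\asymp n^\chi$. Part (a) follows from Corollary 1 and its proof.

If $\chi>0$, the right side of (19) has order $(n/k)^\chi$ for $a=A$ and for $a=1/A$. In the stated range of $d$, the largest $k$ violating (19) therefore has order $nd^{-1/\chi}$. So $\Theta(A)\asymp\Theta(1/A)\asymp d^{-\alpha/\chi}$. For large $K$, we have $\Theta(A)\le1/A$, and Theorem 2 gives part (b).

We also verify the example (6). Its singular vectors have entries $u_i$ with $u_i^2=i^{\alpha-1}/\sum_{j\le n}j^{\alpha-1}$. Since $k^\alpha\le\sum_{j\le k}j^{\alpha-1}\le k^\alpha/\alpha$, we get $\alpha(k/n)^\alpha\le\theta_k\le\alpha^{-1}(k/n)^\alpha$ and $u_i^2\ge\alpha/n$. The last bound gives $\sqrt\alpha$-regularity. ∎

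### Proof of Corollary 3

(a) For $p\le1/2$, we have $A\le\bar A=(\Gamma/\delta)^{2c_0}$. Let $d\ge\bar A\log n$. Since $\theta_1\ge1/n$, we have $\tau_k\ge\tau_1\ge1/n$. So for large $n$ and all $k$,

$$\tau_k^p\ge n^{-p}\ge(\log n)^{-(1-\xi)}\ge\bar Arp_n\ge Ap\theta_k.$$

Theorem 1(b) applies.

(b) Let $M=u\mathbf 1^T/\sqrt n$, where $u_1=2^{-1/2}$ and $u_i=(2(n-1))^{-1/2}$ for $i>1$. This matrix is $2^{-1/2}$-regular and has $\theta_1=1/2$. Also $\tau_1\le d^{3/2}/n=n^{-1+o(1)}$. For $p\ge(1+\xi)p_n$,

$$\tau_1^p\le(\log n)^{-(1+\xi)(1-o(1))}=o(p_n).$$

So for large $n$, Theorem 1(a) applies with $k=1$. ∎
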